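# Universal Optimal Stochasticity of Diffusion Samplers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, the leading Euler–Maruyama error of a diffusion sampler vanishes at stochasticity $\alpha=1$. On images, much smaller values work better. We show that the Gaussian value is not stable in high dimension, and we identify the value that replaces it. Consider the variance-exploding schedule $\sigma_t\propto t^\beta$ and any well-conditioned sub-Gaussian target in $\mathbb R^d$ with a moderately regular denoiser. If the squared norm of the data fluctuates at order $d$, the minimizer of the leading Fréchet error converges to
$$\alpha_\beta=\sqrt{2-1/\beta}-1,$$
whatever the target. At $\alpha_\beta$ the error has its Gaussian order. At every other fixed value, including $0$ and $1$, it is larger by a factor $d^{1-1/(2\beta)}$. The effect persists at finite budgets: for Lipschitz denoisers, a small relative Fréchet error takes $\Theta(d^{1/4})$ steps at $\alpha_\beta$ and $\Theta(\sqrt d)$ steps at every other $\alpha>0$, in the worst case. For $\beta=5$ we get $\alpha_\beta\approx0.34$, within the range of reported FID optima.

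## 1 Introduction

A diffusion model can be sampled with any member of a family of reverse dynamics, indexed by a stochasticity level $\alpha\ge0$. The value $0$ gives an ODE and the value $1$ the usual reverse SDE (Y. Song et al., 2021). All members are exact in continuous time. They differ after discretization, so one must decide how much noise to inject.

Hurault, Moreau and Peyré (2026) answered this question for Gaussian data. With a variance-exploding schedule, they showed that the optimal $\alpha$ tends to $1$ as the stepsize vanishes, for every covariance spectrum. Their experiments leave a gap: on FFHQ with $\sigma_t\propto t^5$, the FID-optimal $\alpha$ is about $0.3$ to $0.4$ for $50$ to $250$ steps. They proved that a small scale-mixture perturbation lowers the optimum. For isotropic data that correction is proportional to $d$, so it cannot locate the optimum for a fixed departure from Gaussianity in high dimension.

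Our aim is to locate it. The mechanism is as follows. An Euler step leaves slightly more or less noise than the schedule prescribes. If the data can have a range of energies $|X|^2/d$, the denoiser reads surplus noise as a signal of higher energy and keeps it. The energy is decided at noise variance $\sigma^2\approx\sqrt d$, so a relative error on the noise is multiplied by $\sqrt d$. This effect dominates all others unless the scheme is accurate on pure noise, a condition that does not involve the data.

Earlier analyses do not capture this effect. Under a Lipschitz condition, DDPM needs $\tilde O(\sqrt d)$ steps in total variation, and the underlying KL rate is sharp already for Gaussians (Jiao et al., 2025). Wasserstein bounds with nearly dimension-free relative error are known for weakly log-concave targets (Stéphanovitch, 2026; Koike, 2026), whose norm concentrates. Other works study score error rather than discretization, either to choose the stochasticity (Cao et al., 2023) or to control individual statistics (Giapitzakis et al., 2026).

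Closer to our work, matching the noise level is a known design principle. Li and Yan (2024) and Liang et al. (2025) use it to adapt to low-dimensional supports. Cai et al. (2026) introduce the effective noise level that we also use, and show that a mismatch is harmless for such adaptation. A mismatch is also observed empirically as exposure bias (Ning et al., 2024; Li et al., 2024). We show that for full-dimensional data it determines the terminal Fréchet error and the optimal $\alpha$. Our contributions are:

- For general data, Theorem 1 gives matching upper and lower bounds on the leading Fréchet error, for all $\alpha\ge0$. No mixture or product structure is assumed.
- Theorem 2 gives a non-asymptotic bound that remains useful far below $\sqrt d$ steps. Theorem 3 shows that its thresholds are sharp for a Gaussian scale mixture.
- Section 5 deduces the universal optimum and the step complexities. It also shows that the covariance spectrum does not determine the optimal $\alpha$, even for power-law spectra.

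## 2 Preliminaries on sampling and data

Let $X\sim p$ be centered with covariance $\Sigma$. We index noise by its variance $u=\sigma^2$, and write $p_u$ for the density of $X_u=X+\sqrt uZ$ with $Z\sim\mathcal N(0,I)$. The denoiser, its Jacobian and the score are
$$m_u(y)=\mathbb E[X\mid X_u=y],\qquad \kappa_u=\nabla m_u=\frac{\operatorname{Cov}(X\mid X_u=y)}{u},\qquad s_u(y)=\frac{m_u(y)-y}{u}.$$
We use the schedule $\sigma_t=\sigma_{\max}t^\beta$ on $[0,1]$ with $\beta\ge2$, and set
$$U=\sigma_{\max}^2,\qquad a=\frac1{2\beta},\qquad \chi=(1+\alpha)^2-2+\frac1\beta .$$
Throughout, $\alpha\in[0,\bar\alpha]$ for a fixed $\bar\alpha\ge1$. Thus $\chi$ has the sign and the order of $\alpha-\alpha_\beta$.

**Continuous sampling.** As $u$ decreases from $U$ to $0$, the diffusion with generator $\frac{1+\alpha}2s_u\cdot\nabla+\frac\alpha2\Delta$ has marginals $p_u$. For a test function $f$, let $\varphi_u(y)$ be the expected final value of $f$ when this diffusion starts from $y$ at level $u$.

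**Discretized sampling.** We number the $K$ Euler–Maruyama steps backwards. With $u_j=U(j/K)^{2\beta}$ and independent standard Gaussians $W_j$, the scheme is
$$Y_{j-1}=\rho_jY_j+(1-\rho_j)\,m_{u_j}(Y_j)+\sqrt{v_j}\,W_j,\qquad \rho_j=1-\frac{(1+\alpha)\beta}j,\quad v_j=\frac{2\alpha\beta u_j}j.\tag{1}$$
As in Hurault et al. (2026), the score is exact and $Y_K\sim p_U$. The Fréchet error $\mathrm{FD}$ between $p$ and the law of $Y_0$ is the squared distance between their means plus the squared Bures distance between their covariances.

**Assumptions on the data.** We use the following conditions, with $L\ge1$ and $\lambda,\nu>0$.

- **(A)** $\mathbb Ee^{z\cdot X}\le e^{|z|^2/2}$ for all $z$, and $\Sigma\succeq\lambda I$.
- **(B)** $\mathbb P(\|\kappa_u(X_u)\|_{\rm op}>L)\le d^{-4}$ for all $u>0$.
- **(B+)** $\|\kappa_u(y)\|_{\rm op}\le L$ for all $u>0$ and all $y$.
- **(C)** $\operatorname{Var}(|X|^2)\ge\nu d^2$.

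Up to a shift of $L$ by one, (B) is the condition of Jiao et al. (2025). They verify it with logarithmic $L$ for finite mixtures of isotropic Gaussians, so it allows multimodal data. Condition (C) says that the energy per coordinate varies between samples. A Gaussian satisfying (A) has $\operatorname{Var}(|X|^2)\le2d$.

## 3 First-order Fréchet error for general data

In this section we assume the qualitative regularity under which Hurault et al. (2026, Theorem 1) prove their expansion, following Talay and Tubaro (1990). Namely, the derivatives $\partial_t^iD_y^r$ of $\sigma_t\dot\sigma_ts_{\sigma_t^2}(y)$ with $2i+|r|\le6$ are continuous, bounded if $|r|\ge1$, and of linear growth if $r=0$. None of these bounds enters our estimates. For polynomial $f$, the limits
$$e(f)=\lim_{K\to\infty}K\big(\mathbb Ef(Y_0)-\mathbb Ef(X)\big),\qquad \mathcal E(\alpha)=\lim_{K\to\infty}K^2\,\mathrm{FD}$$
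then exist. We normalize by $F(\alpha)^2=\mathcal E(\alpha)/(dU^{2a})$, so that $F=O(1)$ for Gaussian data.

The error is governed by the uncertainty on the energy that remains after observing noisy data:
$$\Lambda=\frac1d\int_1^{\max(U,1)}\mathbb E\operatorname{Var}\big(|X|^2\mid X_u\big)\,\frac{du}{u^{2+a}} .$$

**Theorem 1** (Leading Fréchet error, proof in Appendix A). *Assume (A) and (B). There are $c,C>0$, depending only on $\beta$ and $\bar\alpha$, such that the following hold.*

*(i) For all $\alpha\in[0,\bar\alpha]$,*
$$c\,|\alpha-\alpha_\beta|\,\Lambda-CL\ \le\ F(\alpha)\ \le\ \frac{C}{\sqrt\lambda}\Big(|\alpha-\alpha_\beta|\,d^{(1-a)/2}+L\Big).$$
*Moreover, $e(|x|^2)=dU^a\big[(\alpha-\alpha_\beta)\Lambda_\alpha+O(L)\big]$ for some $\Lambda_\alpha\ge c\Lambda$.*

*(ii) If (C) holds and $U\ge C_\nu\sqrt d$, then $\Lambda\ge c_\nu d^{(1-a)/2}$. Here $c_\nu,C_\nu>0$ depend only on $\nu$ and $\beta$.*

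The proof starts from the identity
$$e(f)=\frac{\beta U^a}4\int_0^U\Big[\chi\,\mathbb E\Delta\varphi_u(X_u)-(1+\alpha)^2\,\mathbb E\langle\kappa_u,\nabla^2\varphi_u\rangle(X_u)\Big]\frac{du}{u^a}.\tag{2}$$
The first term is the response to a wrong noise level. The second comes from replacing the posterior by its mean. For Gaussian data and large $U$, the two cancel at $\alpha=1$. We show that the second term always has its Gaussian order, up to the factor $L$. The main step is to show that, for $f=|x|^2$, the first term cannot cancel over time for any data distribution.

## 4 Error bounds at finite step budgets

The relevant budget is the number of steps spent below the level $u=\sqrt d$:
$$n=K\,(\sqrt d/U)^a .$$
We assume $U\ge\sqrt d$, and note that $n\asymp K$ when $U\asymp\sqrt d$. The relative error on the noise level at step $j$ turns out to be at most of order
$$\varepsilon_j=\frac{|\alpha-\alpha_\beta|}j+\frac1{j^2}.$$

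### 4.1 General data

**Theorem 2** (Non-asymptotic Fréchet error, proof in Appendix B). *Assume (A) and (B+), and fix $\alpha_0>0$. There are $c,C>0$, depending only on $\beta,\alpha_0,\bar\alpha,L,\lambda$, such that the following hold.*

*(i) Let $\alpha\in[\alpha_0,\bar\alpha]$ and $\delta=\sqrt d\,\varepsilon_n+(d^{a/2}/n)^{1/2}$. If $\delta\le c$, then*
$$\mathrm{FD}\le C\,d\,\delta^2 .$$

*(ii) The same holds with $\delta=(d^{a/2}/n)^{1/2}$ if step $j$ uses the stochasticity*
$$\alpha^{(j)}=\Big(\frac j\beta\sqrt{(1-1/j)^{2\beta}-1+2\beta/j}\;-1\Big)_+ .\tag{3}$$

The term $d^2|\alpha-\alpha_\beta|^2/n^2$ in (i) has the same order as the leading error in Theorem 1. The proof allows the KL divergence between the sampler and the noisy data to be large at low noise. It shows that second moments are insensitive to errors made there.

### 4.2 Gaussian scale mixtures

We now consider a scale mixture (Wainwright and Simoncelli, 1999) of fixed strength:
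$$X=\sqrt\theta\,Z',\qquad Z'\sim\mathcal N(0,I),\qquad \theta\sim\mathrm{Unif}[\theta_-,\theta_+],\qquad 0<\theta_-<\theta_+\le1,\tag{4}$$
with $\theta$ independent of $Z'$. For $d\ge8$ it satisfies (A), (B+) and (C) with constants independent of $d$, as well as the regularity of Section 3 (Appendix C).

**Theorem 3** (Sharp transition at $\alpha_\beta$, proof in Appendix C). *Fix $\alpha\ge0$ and take the data (4). Let $d\to\infty$ with $n/d^{a/2}\to\infty$ and $\sqrt d\,\varepsilon_n\to\infty$. Then*
$$\mathbb E\big(|Y_0|^2/d-\theta_-\big)_+\to0\quad\text{if }\alpha<\alpha_\beta,\qquad \mathbb E\big(\theta_+-|Y_0|^2/d\big)_+\to0\quad\text{if }\alpha\ge\alpha_\beta .$$
*In both cases, $\liminf\mathrm{FD}/d$ is at least a positive constant depending only on $\theta_\pm$.*

For $d^{1/4}\ll n\ll\sqrt d$, there are thus three behaviors. Below $\alpha_\beta$, almost all samples have at most the lowest energy of the data. Above it, they have at least the highest. At $\alpha_\beta$, Theorem 2 gives $\mathrm{FD}/d\to0$.

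## 5 Optimization of the stochasticity

**The optimal value.** Comparing the lower bound of Theorem 1 at $\alpha$ with its upper bound at $\alpha_\beta$ gives our main conclusion.

**Corollary 1** (Universal optimum). *In the setting of Theorem 1, every minimizer $\alpha^\star$ of $\mathcal E$ on $[0,\bar\alpha]$ satisfies $|\alpha^\star-\alpha_\beta|\le CL/(\sqrt\lambda\,\Lambda)$. In particular, under the conditions of Theorem 1(ii),*
$$\alpha^\star=\sqrt{2-1/\beta}-1+O\big(L\,\lambda^{-1/2}\,d^{-(1-a)/2}\big).$$

Both $L$ and $1/\lambda$ may therefore grow as small powers of $d$.

**The number of steps.** Let $U=M\sqrt d$ for a fixed $M\ge1$. Consider all targets satisfying (A) and (B+), with $\lambda$ and $L$ fixed so that (4) with $[\theta_-,\theta_+]=[1/2,1]$ is included. Let $K_\eta(\alpha)$ be the least budget beyond which $\mathrm{FD}\le\eta d$ for all of them.

**Corollary 2** (Step complexity, proof in Appendix D). *For small fixed $\eta$, we have $K_\eta(\alpha_\beta)\asymp d^{1/4}$, and $K_\eta(\alpha)\asymp\sqrt d$ for every other fixed $\alpha>0$. Also $K_\eta(0)\gtrsim\sqrt d$. With the rule (3), $O(d^{1/(4\beta)})$ steps suffice.*

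**Power-law spectra.** Image spectra are far from flat. As a model, take independent frequency bands of dimensions $d_k=2^k$ for $3\le k\le N$. Let band $k$ be $d_k^{-q/2}$ times a vector with law (4). The $i$-th covariance eigenvalue is then of order $i^{-q}$.

**Corollary 3** (Proof in Appendix D). *If $1/2<q<(4\beta-1)/(2\beta-2)$, then for every fixed $\sigma_{\max}$, $\alpha^\star\to\alpha_\beta$ as $N\to\infty$.*

This range contains the exponents $1.35$ to $1.47$ that Hurault et al. (2026) fit to CIFAR-10, FFHQ and ImageNet. For the Gaussian with the same covariance, their optimum tends to $1$ as $\sigma_{\max}\to\infty$.

**Comparison with reported experiments.** Hurault et al. (2026) report, for FFHQ with $\beta=5$ and $\sigma_{\max}=80$, the element of $\{0,0.1,0.2,0.3,0.4,0.6,1\}$ closest to the FID optimum. The table compares it with (3) evaluated at $\sigma=1$, that is, at $j=K\sigma_{\max}^{-1/\beta}$.

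| $K$ | 10 | 25 | 50 | 100 | 250 | $\infty$ |
|---|---|---|---|---|---|---|
| Reported grid value | 0 | 0.2 | 0.3 | 0.3 | 0.4 | |
| Formula (3) | 0.01 | 0.19 | 0.26 | 0.30 | 0.32 | 0.34 |

This comparison is only an illustration. The level $\sigma=1$ is a choice, and our theorems do not cover Inception features.

## 6 Conclusion

When the energy of high-dimensional data does not concentrate, the Fréchet error of Euler–Maruyama sampling is dominated by its error on pure noise. The optimal stochasticity then depends only on the schedule. Using it reduces the number of steps from $\sqrt d$ to $d^{1/4}$.

**Limitations.** We treat exact scores, exact initialization and polynomial variance-exploding schedules. Strongly anisotropic data are covered only through the band model. The lower bound of Theorem 1 holds for every admissible target, whereas the finite-step lower bound is proved for scale mixtures. The finite-step upper bound excludes $\alpha=0$.

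## A Proof of Theorem 1

For a function $g$ on $\mathbb R^d$, we write $\mathbb Eg$ and $\|g\|$ for its mean and $L^2$ norm under $p_u$. On matrices and tensors, $|\cdot|$ is the Frobenius norm. We say that $g(u)\lesssim h(u)$ holds *on average* if $u^{-1}\int_u^{2u}g\lesssim h(u)$ for all $u>0$, extending $g$ by zero where it is undefined.

For $u>0$, the derivatives of $m_u$ are posterior cumulants and grow polynomially, while $p_u$ has Gaussian tails. This justifies the integrations by parts below. We use two standard consequences of (A), for symmetric $A$. First, $\mathbb Ee^{|AX|^2/2}\le\det(I-A^2)^{-1/2}$ if $\|A\|_{\rm op}<1$. Second, diagonalizing $A$ shows that $X^\top AX$ has sub-exponential norm $O(\sqrt d\,|A|)$.

### A.1 Two lemmas

**Lemma 1.** *Under (A), $|m_u(y)|^2\le2d/u+4|y|^2/u^2$ and $\mathbb E|m_u|^2\lesssim d/(1+u)$. If (B) also holds, then on average*
$$N_k(u):=u^{k-1}\,\mathbb E|\nabla^km_u|^2\lesssim\frac{L^{k-1}d}{(1+u)^2},\qquad k=1,2,3.$$

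*Proof.* The function $\Phi(z)=\log\mathbb Ee^{z\cdot X-|X|^2/2u}$ is convex, and $-d/2u\le\Phi(z)\le|z|^2/2$. Its gradient at $z=y/u$ is $m=m_u(y)$. Hence
$$|m|^2/2\ge\Phi(m)\ge-d/2u+m\cdot(m-z),$$
which gives the first claim. The second follows for $u\ge1$. For $u\le1$, use $\mathbb E|m_u|^2\le d$.

Let $\mathcal D=\frac12\Delta+s\cdot\nabla$ and $T=\nabla\kappa$. Both $p_u$ and $p_um_u$ solve the heat equation, and $\nabla s=(\kappa-I)/u$. Therefore
$$(\partial_u-\mathcal D)m=0,\qquad(\partial_u-\mathcal D)\kappa=\frac{\kappa^2-\kappa}u,\qquad(\partial_u-\mathcal D)T=\frac{(\kappa_{(1)}+\kappa_{(2)}+\kappa_{(3)}-2)T}u,$$
where $\kappa_{(i)}$ acts on the $i$-th index. For any tensor field $g_u$,
$$\tfrac d{du}\mathbb E|g|^2=-\mathbb E|\nabla g|^2+2\,\mathbb E\langle g,(\partial_u-\mathcal D)g\rangle .$$
Taking $g=m$ gives the known identity $N_1=-\frac d{du}\mathbb E|m|^2=\frac d{du}\mathbb E|X-m|^2$ (see Benton et al., 2024). Thus $\int_u^{2u}N_1\le\min(\mathbb E|m_u|^2,2ud)$, which is the case $k=1$. Taking $g=\kappa$ and $g=T$ gives, for $k=1,2$,
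$$N_{k+1}\le-uN_k'+6\,\mathbb E\big[\|\kappa\|_{\rm op}\,u^{k-1}|\nabla^km|^2\big].$$
The tensor $u^{(k-1)/2}\nabla^km$ is the posterior cumulant of order $k+1$ of $X/\sqrt u$, and also of $-Z$. So the random variable in brackets has $L^4$ norm $O\big((d/(1+u))^{k+2}\big)$. By (B) and Hölder's inequality, the event $\|\kappa\|_{\rm op}>L$ contributes $O(d/(1+u)^2)$. Hence
$$N_{k+1}\le-uN_k'+6LN_k+Cd/(1+u)^2 .$$
Integrate this against a smooth bump in $\log u$, equal to one on $[u,2u]$ and supported in $[u/2,4u]$, and move the derivative onto the bump. This proves the cases $k=2,3$. ∎

**Lemma 2.** *For a smooth vector field $b$ whose derivatives grow polynomially,*
$$\Big\|\frac{\operatorname{div}(p_ub)}{p_u}\Big\|^2\le\frac{\mathbb E|b|^2}u+\mathbb E|\nabla b|^2,\qquad\Big\|\frac{\sum_{i,l}\partial_i\partial_l(p_u\kappa_{il})}{p_u}\Big\|^2\lesssim\frac{N_1+N_2+N_3}{u^2}.$$

*Proof.* Fix $X$ and view each field as a function of $Z$. The Gaussian divergence $\operatorname{Div}b=Z\cdot b-\operatorname{div}_Zb$ satisfies
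$$\mathbb E(\operatorname{Div}b)^2=\mathbb E|b|^2+\mathbb E\operatorname{tr}\big[(\nabla_Zb)^2\big]\le\mathbb E|b|^2+\mathbb E|\nabla_Zb|^2 .$$
By integration by parts, the two quotients in the statement equal $-u^{-1/2}\mathbb E[\operatorname{Div}b\mid X_u]$ and $u^{-1}\mathbb E[\operatorname{Div}\operatorname{Div}\kappa\mid X_u]$. Jensen's inequality gives the first bound. For the second, apply the display twice, using $\partial_{Z_l}\operatorname{Div}b=b_l+\operatorname{Div}(\partial_{Z_l}b)$. ∎

### A.2 Proof of identity (2)

Let $\gamma=1/K$ and $h=\gamma\dot u$. A step starting at level $u$ ends at $u'=u-h+\gamma^2\ddot u/2+O(\gamma^3)$. We use the following facts from the proof of Theorem 1 of Hurault et al. (2026). The function $\varphi$ solves the backward Kolmogorov equation and has six spatial derivatives of polynomial growth. Moreover, $e(f)$ is the time integral of the $\gamma^2$ coefficient of the local defect. This defect is the mean of $\varphi_{u'}$ after one Euler step from $p_u$, minus its mean under $p_{u'}$.

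Expand both means, using $\mathbb E[s\cdot\nabla g]=-\mathbb E\Delta g$. Up to $O(\gamma^3)$, they equal
$$\mathbb E\varphi-\tfrac h2\mathbb E\Delta\varphi+\tfrac{h^2}8\big[(1+\alpha)^2\mathbb E\langle ss^\top,\nabla^2\varphi\rangle-(\alpha^2+2\alpha)\mathbb E\Delta^2\varphi\big]$$
and
$$\mathbb E\varphi-\big(\tfrac h2-\tfrac{\gamma^2\ddot u}4\big)\mathbb E\Delta\varphi+\tfrac{h^2}8\mathbb E\Delta^2\varphi .$$
Now $\mathbb E\Delta^2\varphi=\mathbb E\langle ss^\top+(\kappa-I)/u,\nabla^2\varphi\rangle$ and $2u\ddot u/\dot u^2=2-1/\beta$. The defect is therefore
$$\frac{h^2}{8u}\big[\chi\,\mathbb E\Delta\varphi-(1+\alpha)^2\mathbb E\langle\kappa,\nabla^2\varphi\rangle\big]+O(\gamma^3).$$
Since $\dot u/u=2\beta(U/u)^a$, this gives (2).

### A.3 Upper bound

Let $f(x)=x^\top Ax+z\cdot x$ with $A$ symmetric, and put $|f|^2=|A|^2+|z|^2$. Let $R_u=f-u\operatorname{tr}A$. Along the continuous sampler, $R_u$ has drift $\frac{1+\alpha}2\operatorname{div}(p_u\nabla f)/p_u$. By Lemma 2, this drift has norm $O(|f|\sqrt{(1+u)/u})$. Dynkin's formula and Jensen's inequality give, for all $\alpha\in[0,\bar\alpha]$,
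$$\|\varphi_u-R_u\|\lesssim|f|\sqrt{u(1+u)} .\tag{5}$$

Write $\varphi=R+(\varphi-R)$ and integrate the second part by parts twice. Lemmas 1 and 2 give, on average,
$$|\mathbb E\langle\kappa,\nabla^2\varphi\rangle|\lesssim|f|\sqrt{\frac{1+u}u}\,(N_1+N_2+N_3)^{1/2}\lesssim\frac{L\sqrt d\,|f|}{\sqrt{u(1+u)}} .$$
Since $0<a<1/2$, it follows that
$$\int_0^U|\mathbb E\langle\kappa,\nabla^2\varphi\rangle|\,u^{-a}du\lesssim L\sqrt d\,|f| .\tag{6}$$

Let $J(u)=\mathbb E\Delta\varphi_u$. For any $g$, we have $\mathbb E\Delta g=u^{-1}\mathbb E[g(X_u)(|Z|^2-d)]$, so $|\mathbb E\Delta g|\le\sqrt{2d\operatorname{Var}g}/u$. Apply this to $\varphi-R$, using (5). Apply it also to $\varphi$, using $\operatorname{Var}\varphi_u\le\operatorname{Var}f(X)\lesssim d|f|^2$. We obtain
$$|J(u)|\lesssim\sqrt d\,|f|\,\min\Big(\sqrt{\tfrac{1+u}u},\ \tfrac{\sqrt d}u\Big).\tag{7}$$
Splitting the integral in (2) at $u=\sqrt d$ yields
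$$|e(f)|\lesssim U^a\sqrt d\,|f|\,\big(|\chi|d^{(1-a)/2}+L\big).$$

Let $B=e(xx^\top)$, written in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$. As $X$ is centered, the expansion of the Bures distance (Hurault et al., 2026) reads
$$\mathcal E=|e(x)|^2+\frac12\sum_{i,l}\frac{B_{il}^2}{\lambda_i+\lambda_l}.$$
Using $\lambda\le\lambda_i\le1$, we get
$$\frac{e(|x|^2)^2}{4d}\le\mathcal E\le\frac1\lambda\sup_{|f|\le1}e(f)^2 .\tag{8}$$
This proves the upper bound on $F$.

### A.4 Lower bound

Take $f=|x|^2$, so that $|f|=\sqrt d$ and $R_u=|y|^2-du$. If $U\le1$, then $\Lambda=0$ and (6)–(7) suffice. Assume $U>1$. Let $\psi_u(y)=\mathbb E[|X|^2\mid X_u=y]$ and define
$$D=\mathbb E|X|^4-\mathbb E[\varphi\psi],\qquad G=\mathbb E[\varphi R]-\mathbb E|X|^4,\qquad\xi=\mathbb E[m\cdot\nabla\varphi].$$

The function $D$ has a sign. Indeed $\|\varphi\|^2\le\mathbb E|X|^4$, so
$$D\ge\tfrac12\big(\mathbb E|X|^4-\|\psi\|^2\big)=\tfrac12\,\mathbb E\operatorname{Var}(|X|^2\mid X_u).\tag{9}$$
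The function $\xi$ is small. We have $\xi=2\operatorname{tr}\Sigma-\mathbb E[(\varphi-R)\operatorname{div}(p_um)/p_u]$, so (5) and Lemmas 1 and 2 give $|\xi|\lesssim d$ on average.

We now express $J$ through $D$ and $\xi$. Since $R_u(X_u)-|X|^2=2\sqrt u\,X\cdot Z+u(|Z|^2-d)$, Gaussian integration by parts gives
$$G+D=\mathbb E[\varphi(R-\psi)]=2u\xi+u^2J .\tag{10}$$
Next we use $\partial_u\varphi=\frac{1+\alpha}2s\cdot\nabla\varphi+\frac\alpha2\Delta\varphi$ and $\partial_uR=-\frac12\Delta R$. Then
$$G'=\tfrac{1+\alpha}2\,\mathbb E[R(\Delta\varphi+s\cdot\nabla\varphi)]+\mathbb E[\nabla\varphi\cdot\nabla R]=(1-\alpha)\,\mathbb E[y\cdot\nabla\varphi]=(1-\alpha)(\xi+uJ),$$
where the last step uses $y=m-us$. Eliminating $J$ with (10) leaves the scalar equation $uG'=(1-\alpha)(G+D-u\xi)$. Its solution is
$$G(u)=u^{1-\alpha}\Big[G(1)+(1-\alpha)\int_1^u\big(D(w)-w\xi(w)\big)w^{\alpha-2}dw\Big].$$
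Since $G(0)=0$, the formula for $G'$ and (7) give $|G(1)|\lesssim d$.

Insert this solution in $J=(G+D-2u\xi)/u^2$ and apply Fubini's theorem. The range $u\le1$, the term $G(1)$ and the terms in $\xi$ each contribute $O(d)$. Hence
$$\int_0^UJ\,\frac{du}{u^a}=\int_1^U\omega D\,\frac{du}{u^{2+a}}+O(d),\qquad\omega(u)=1+\frac{1-\alpha}{\alpha+a}\Big(1-(u/U)^{\alpha+a}\Big).$$
The weight $\omega$ lies between $1$ and $(1+a)/(\alpha+a)$, so it is bounded below. Together with (2), (6) and (9), this proves the formula for $e(|x|^2)$. The lower bound on $F$ follows from (8).

### A.5 Proof of part (ii)

Let $g=|X|^2-\mathbb E|X|^2$, and let $(X',g')$ be an independent copy of $(X,g)$. The density $\ell_x$ of $\mathcal N(x,uI)$ with respect to $\mathcal N(0,uI)$ satisfies $\int\ell_x\ell_{x'}\,d\mathcal N(0,uI)=e^{x\cdot x'/u}$. By Bayes' rule and Cauchy–Schwarz,
$$\big(\mathbb E|\psi-\mathbb E\psi|\big)^2=\Big(\int\big|\mathbb E[g\,\ell_X]\big|\,d\mathcal N(0,uI)\Big)^2\le\mathbb E\big[gg'(e^{X\cdot X'/u}-1)\big].$$
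For $u\ge4\sqrt d$, Jensen's inequality and (A) give
$$\mathbb E(e^{X\cdot X'/u}-1)^2\le(1-4/u^2)^{-d/2}-1\lesssim d/u^2 .$$
Since $\|g\|_{L^4}\lesssim d$, we get $\mathbb E|\psi-\mathbb E\psi|\lesssim d(\sqrt d/u)^{1/2}$. Interpolating between $L^1$ and $L^4$ gives $\operatorname{Var}\psi\lesssim d^2(\sqrt d/u)^{1/3}$.

By (C), it follows that $\mathbb E\operatorname{Var}(|X|^2\mid X_u)\ge\nu d^2/2$ for $u\ge u_*=C\nu^{-3}\sqrt d$. Integrating over $[u_*,2u_*]$ proves the claim. ∎

## B Proof of Theorem 2

Let $n_1=nd^{-a/2}$, so that $u_j=(j/n_1)^{2\beta}$. Let $j_0$ be a large constant. Since $n_1\ge\delta^{-2}$, we may assume $n_1\ge j_0$.

### B.1 The effective noise level

Following Cai et al. (2026), define $w_K=U$ and $w_{j-1}=\rho_j^2w_j+v_j$. The error of one step on pure noise is
$$\Delta_j:=\rho_j^2u_j+v_j-u_{j-1}=u_j\Big[\frac{\beta^2\chi}{j^2}+\binom{2\beta}3\frac1{j^3}+O(j^{-4})\Big].\tag{11}$$
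For $k>j\ge j_0$ we have $\prod_{j<i<k}\rho_i^2\asymp(u_j/u_k)^{1+\alpha}$. Hence
$$w_j-u_j=\sum_{k>j}\Delta_k\prod_{j<i<k}\rho_i^2=O(u_j\varepsilon_j).\tag{12}$$
In particular, $w_j/u_j\in[1/2,2]$ for $j\ge j_0$.

### B.2 Pointwise and transport estimates

**Lemma 3.** *Fix $y,b\in\mathbb R^d$ and $w>0$. Let $X$ have the posterior law given $X_w=y$, and let $Z$ be an independent standard Gaussian.*

*(i) We have $|\kappa_w(y)|^2\lesssim(1+w)^{-2}\big(d+|y|^2/(1+w)\big)$.*

*(ii) If $4^{-\beta}\le u/w\le4^\beta$, then $|m_u(y)-m_w(y)|\lesssim|u/w-1|\big(\sqrt{wd}+|y-m_w(y)|\big)$.*

*(iii) If $0<\tau\le1/w$, then*
$$\mathrm{KL}\big(\tau b+\sqrt\tau Z\,\big\|\,\tau X+\sqrt\tau Z\big)\lesssim\tau|b-m_w(y)|^2+\frac{(\tau w)^2}{(1+w)^2}\Big(d+\frac{|y|^2+|b|^2}{1+w}\Big).$$

*Proof.* We use stochastic localization (Eldan, 2013). Observe $O_t=tX+B_t$ for $t\le1/w$, with $B$ a Brownian motion. The conditional law of $X$ is the posterior at level $w(t)=(1/w+t)^{-1}$ and at the point $y_t=w(t)(y/w+O_t)$. Write $\mu_t$ for its mean and $C_t\preceq LwI$ for its covariance. For any function $g$ of polynomial growth,
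$$d\,\mathbb E_tg=\operatorname{Cov}_t(g,X)\cdot(dO_t-\mu_tdt).$$

(i) For $w\le1$, use $|\kappa|^2\le L^2d$. For $w\ge1$, take $t=1/w$. The conditional mean is at least as accurate as the best linear estimator, so
$$\mathbb E|\mu_t|^2\ge\operatorname{tr}(C_0-\mathbb EC_t)\ge\operatorname{tr}\big[C_0^2(C_0+wI)^{-1}\big]\ge\frac{w|\kappa_w(y)|^2}{L+1}.$$
Lemma 1 and (B+) give $\mathbb E|y_t|^2\lesssim|y|^2+wd$. Lemma 1 then gives $\mathbb E|\mu_t|^2\lesssim d/w+|y|^2/w^2$.

(ii) Let $g=|X-y|^2$. As in Chen and Eldan (2022),
$$-\tfrac d{dt}\mathbb E\operatorname{Var}_tg=\mathbb E|\operatorname{Cov}_t(g,X)|^2\le Lw\,\mathbb E\operatorname{Var}_tg .$$
At $t=1/w$, the estimator $|wO_t-y|^2-dw$ of $g$ has mean squared error $4w\mathbb Eg+2dw^2$. Thus $\operatorname{Var}g\le e^L(4w\mathbb Eg+2dw^2)$, where $\mathbb Eg\le Lwd+|y-m_w(y)|^2$. Since $\partial_wm_w=\operatorname{Cov}(X,g)/(2w^2)$,
$$|w\,\partial_wm_w|^2\le\frac{L\operatorname{Var}g}{4w}\lesssim wd+|y-m_w|^2 .$$
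Grönwall's lemma concludes.

(iii) By Girsanov's theorem and data processing, the divergence is at most $\frac12\int_0^\tau\mathbb E|\mu_t-b|^2dt$, computed under the law $O_t=tb+B_t$. Under this law, Itô's formula gives
$$\tfrac d{dt}\mathbb E|\mu_t-b|^2=\mathbb E|C_t|^2-2\,\mathbb E(\mu_t-b)^\top C_t(\mu_t-b)\le w^2\,\mathbb E|\kappa_{w(t)}(y_t)|^2 .$$
Apply (i), with $\mathbb E|y_t|^2\lesssim|y|^2+|b|^2+wd$, and integrate twice. ∎

**Lemma 4.** *Let $Y\sim q$, $H=\mathrm{KL}(q\|p_w)$ and $V=Y-m_w(Y)$. For symmetric $A$ with $\|A\|_{\rm op}\le1$,*
$$\mathbb E|AY|^2\lesssim(1+w)(|A|^2+H),\qquad\mathbb E|AV|^2\lesssim w(|A|^2+H),$$
$$|\mathbb EY|^2\lesssim(1+w)H,\qquad|\mathbb EV|^2\lesssim wH,$$
$$|\mathbb EY^\top AV-w\operatorname{tr}A|\lesssim\sqrt{w(1+w)}\,\big(|A|\sqrt H+H\big),$$
$$|\mathbb EY^\top AY-\operatorname{tr}A(\Sigma+wI)|\lesssim(\sqrt d+w)\,|A|\,\big(\sqrt H+H\big).$$

*Proof.* We use $t\,\mathbb E_qg\le H+\log\mathbb E_{p_w}e^{tg}$. Under $p_w$, the vectors $Y$ and $V=\sqrt w\,\mathbb E[Z\mid Y]$ are sub-Gaussian with variance proxies $1+w$ and $w$. This gives the first four bounds.

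Next, under $p_w$, $Y^\top AV-w\operatorname{tr}A$ is the conditional expectation of $\sqrt wX^\top AZ+w(Z^\top AZ-\operatorname{tr}A)$. By (A) and Gaussian integration, the latter has log-Laplace transform $O(t^2w(1+w)|A|^2)$ for $|t|\le c/\sqrt{w(1+w)}$. Jensen's inequality and optimization in $t$ give the fifth bound.

Finally, $Y^\top AY$ minus its mean has sub-exponential norm $O((\sqrt d+w)|A|)$ under $p_w$, which gives the last bound. ∎

### B.3 Relative entropy along the sampler

Let $H_j=\mathrm{KL}(\operatorname{Law}(Y_j)\|p_{w_j})$, so that $H_K=0$. Write $b_j=m_{u_j}(Y_j)$. For $j\ge j_0$, (12) and Lemmas 1, 3 and 4 give
$$\mathbb E|b_j-m_{w_j}(Y_j)|^2\lesssim\varepsilon_j^2u_j(d+H_j),\qquad\mathbb E|b_j|^2\lesssim\frac{d+H_j}{1+u_j}.\tag{13}$$
For the second bound, use Lemma 1 if $u_j\ge1$, and $m_{w_j}(Y_j)=Y_j-V$ otherwise.

Replace $b_j$ in (1) by a draw from the posterior at level $w_j$. The resulting kernel maps $p_{w_j}$ exactly to $p_{w_{j-1}}$ (J. Song et al., 2021). Its divergence from the true step is that of Lemma 3(iii), with $\tau=(1-\rho_j)^2/v_j\lesssim1/(jw_j)$. By the chain rule,
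$$H_{j-1}\le H_j+C\Big(\frac{\varepsilon_j^2}j+\frac1{j^2(1+u_j)^2}\Big)(d+H_j),\qquad j>j_0 .$$
The coefficients are summable, so $H_j\lesssim d$. Summing again gives
$$H_j\lesssim\bar H_j:=d\Big(\varepsilon_j^2+\frac1{j(1+u_j)^2}\Big),\qquad j\ge j_0.\tag{14}$$

### B.4 Mean and covariance

Fix a symmetric $A$ with $\|A\|_{\rm op}\le1$, and let $r_j=\mathbb EY_j^\top AY_j-\operatorname{tr}A(\Sigma+w_jI)$. From (1),
$$r_{j-1}-r_j=(1-\rho_j^2)\big(\mathbb EY_j^\top A(b_j-Y_j)+w_j\operatorname{tr}A\big)-(1-\rho_j)^2\,\mathbb E(Y_j-b_j)^\top Ab_j .$$
Write $b_j-Y_j=-V+(b_j-m_{w_j}(Y_j))$ and apply Lemma 4, (13) and Cauchy–Schwarz. Both $\varepsilon_j\sqrt d$ and $\sqrt d/(j(1+u_j))$ are at most $\bar H_j^{1/2}$. With $g_j=j^{-1}\sqrt{u_j(1+u_j)}$, we obtain
$$|r_{j-1}-r_j|\lesssim g_j\big(|A|\bar H_j^{1/2}+\bar H_j\big),\qquad|\mathbb EY_{j-1}-\mathbb EY_j|\lesssim g_j\bar H_j^{1/2}.$$
The weight $g_j$ is small where $\bar H_j$ is large. Since $u_j=(j/n_1)^{2\beta}$ with $\beta\ge2$, and $u_n=\sqrt d$,
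$$\sum_{j\le n}g_j\bar H_j^{1/2}\lesssim\sqrt d\sum_{j\le n}\frac1j\Big(u_j\varepsilon_j+\frac{\min(\sqrt{u_j},1)}{\sqrt j}\Big)\lesssim\sqrt d\,\delta,$$
$$\sum_{j\le n}g_j\bar H_j\lesssim d\sum_{j\le n}\frac1j\Big(u_j^2\varepsilon_j^2+\frac{\min(\sqrt{u_j},1)}j\Big)\lesssim d\,\delta^2 .$$
At $j=\lfloor n\rfloor$, (14) gives $H_j\lesssim\delta^2$. Lemma 4 then gives $|r_j|\lesssim\sqrt d\,\delta|A|$ and $|\mathbb EY_j|\lesssim\sqrt d\,\delta$.

Sum the increments from $\lfloor n\rfloor$ down to $j_0$, and note that $w_{j_0}\lesssim\delta^2$. With $\hat\Sigma=\operatorname{Cov}(Y_{j_0})$, we get
$$|\mathbb EY_{j_0}|^2\lesssim d\delta^2,\qquad|\operatorname{tr}A(\hat\Sigma-\Sigma)|\lesssim\sqrt d\,\delta\,|A|+d\delta^2 .\tag{15}$$

### B.5 The Fréchet error

The squared Bures distance between $\hat\Sigma$ and $\Sigma$ is at most $|S|^2$, where $S=\hat\Sigma^{1/2}-\Sigma^{1/2}$. If $Sz=tz$ with $|z|=1$, then
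$$z^\top(\hat\Sigma-\Sigma)z=t\,z^\top(\hat\Sigma^{1/2}+\Sigma^{1/2})z,$$
and the last factor is at least $\max(|t|,\sqrt\lambda)$. Let $A$ be $S$ with its eigenvalues clipped to $[-1,1]$. Then $|A|\le|S|$ and $\operatorname{tr}A(\hat\Sigma-\Sigma)\ge\sqrt\lambda\,|S|^2$. By (15), $|S|^2\lesssim d\delta^2$.

It remains to treat the last $j_0$ steps. Let $z_j=|Y_j-m_{u_j}(Y_j)|$, so that $\mathbb Ez_{j_0}^2\lesssim u_{j_0}d$. By (1), $|Y_{j-1}-Y_j|\lesssim z_j+\sqrt{u_j}|W_j|$. For $j\ge2$, (B+) and Lemma 3(ii) give
$$z_{j-1}\lesssim z_j+|Y_{j-1}-Y_j|+\sqrt{u_jd}.$$
Hence $\mathbb E|Y_0-Y_{j_0}|^2\lesssim u_{j_0}d\lesssim d\delta^2$. The square root of the Fréchet distance satisfies the triangle inequality and is at most $W_2$ (Gelbrich, 1990). This proves (i).

For (ii), $\alpha^{(j)}\to\alpha_\beta>0$, and (3) solves $\Delta_j=0$ for $j\ge j_0$. Thus $w_j=u_j$ for $j\ge j_0$, and the same proof applies with $\varepsilon_j=0$. ∎

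## C Proof of Theorem 3

Constants in this section may depend on $\theta_\pm$, $\beta$ and the fixed $\alpha$.

**The denoiser.** Given $X_u=y$ with $|y|^2=r$, the variable $g=1/(\theta+u)$ has density proportional to $g^{d/2-2}e^{-rg/2}$ on an interval $[g_-,g_+]$, where $g_\pm\asymp1/(1+u)$. With $\hat\theta=1/\mathbb E[g\mid y]-u$,
$$m_u(y)=\frac{\hat\theta}{\hat\theta+u}\,y,\qquad\kappa_u(y)=\frac{\hat\theta}{\hat\theta+u}\,I+u\operatorname{Var}(g\mid y)\,yy^\top .$$
This density is strongly log-concave with parameter $(d/2-2)/g_+^2$. So the mean squared distance from $g$ to its mode is $O(g_+^2/d)$. The mode is the projection of $(d-4)/r$ on $[g_-,g_+]$. Writing $\Pi$ for the projection on $[\theta_-,\theta_+]$, we get
$$|\hat\theta-\Pi(r/d-u)|\lesssim(1+u)/\sqrt d .\tag{16}$$

**The assumptions.** Conditions (A) and (C) are immediate. If $r\le2d/g_-$, the variance bound above gives $ur\operatorname{Var}(g\mid y)\lesssim1$. Otherwise the log-density has slope at most $-r/4$. Then $g-g_-$ is dominated by an exponential variable, so $\operatorname{Var}(g\mid y)\le32/r^2$ and the same bound holds. This proves (B+).

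The substitution $g=g_-+z/r$ shows that $\log p_u+rg_-/2+\log r$ is a smooth function of $(1/r,u)\in[0,1]\times[0,U]$. This gives the regularity of Section 3.

**The energy recursion.** The scheme is $Y_{j-1}=M_jY_j+\sqrt{v_j}W_j$, where $M_j=1-(1-\rho_j)u_j/(\hat\theta_j+u_j)$. Since $n_1\to\infty$, we have $M_j\in[0,1]$ for all $j$ when $d$ is large.

Noncentral chi-square laws increase with their parameter. So $|Y_j|$ is stochastically dominated by the norm of the Gaussian chain with $\hat\theta\equiv1$, started from $\mathcal N(0,(1+U)I)$. For that chain, $M_j^2(1+u_j)+v_j\le(1+C/j^2)(1+u_{j-1})$. Therefore
$$\mathbb E|Y_j|^4\lesssim d^2(1+u_j)^2 .\tag{17}$$

Write $|Y_{j-1}|^2/d=M_j^2|Y_j|^2/d+v_j+\zeta_j$. The $\zeta_j$ are martingale differences, and (17) gives $\mathbb E\zeta_j^2\lesssim\alpha u_j(1+u_j)/(jd)$. For $R_j=|Y_j|^2/d-u_j$, direct expansion gives
$$R_{j-1}=M_j^2R_j+(1-M_j^2)\hat\theta_j+\Delta_j-(1-\rho_j)^2\frac{u_j\hat\theta_j}{\hat\theta_j+u_j}+\zeta_j .$$
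By (16), this becomes
$$R_{j-1}=M_j^2R_j+(1-M_j^2)\Pi(R_j)+\Delta_j+\zeta_j',\qquad|\zeta_j'-\zeta_j|\lesssim\frac{u_j}{j\sqrt d}+\frac{\min(u_j,1)}{j^2}.\tag{18}$$

Since $u_n\varepsilon_n\to\infty$, we can choose an integer $k=o(n)$ with $u_k\varepsilon_k\to\infty$. Then $1\ll u_k\ll\sqrt d$. By Doob's inequality, $\max_{i\le k}|\sum_{j\le i}\zeta_j'|\to0$ in probability.

**The steps above $k$.** Let $x_j=|Y_j|^2/d-w_j$. Then
$$x_{j-1}=\rho_j^2x_j+(M_j^2-\rho_j^2)|Y_j|^2/d+\zeta_j .$$
The middle term has $L^1$ norm $O(1/j)$, and $\mathbb E|x_K|\lesssim1+U/\sqrt d$. Hence
$$\mathbb E|x_k|\lesssim\frac{u_k}U\Big(1+\frac U{\sqrt d}\Big)+\sum_{j>k}\frac{u_k}{ju_j}+\Big(\sum_{j>k}\big(u_k/u_j\big)^{2+2\alpha}\,\mathbb E\zeta_j^2\Big)^{1/2}\lesssim1 .$$

**The steps below $k$.** Suppose $\alpha\ge\alpha_\beta$. By (11), $\Delta_j\asymp u_j\varepsilon_j/j$ is positive for $j\ge j_0$, and $\sum_{j<j_0}|\Delta_j|\to0$. Thus $\sum_{j\le k}\Delta_j\to\infty$. Also $w_k\ge u_k$ by (12), so $R_k\ge x_k$.

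Let $z_j=(\theta_+-R_j)_+$, so that $\mathbb Ez_k\lesssim1$. Moving $R_j$ toward $\Pi(R_j)$ does not increase $z_j$. So (18) gives $z_{j-1}\le(z_j-\Delta_j-\zeta_j')_+$, and therefore
$$z_0\le\max\Big(z_k-\sum_{j\le k}(\Delta_j+\zeta_j'),\ \max_{0\le i<k}\Big[-\sum_{j\le i}(\Delta_j+\zeta_j')\Big]\Big).$$
The first term tends to $-\infty$ and the second to $0$, in probability. By (17), $z_0\to0$ in $L^1$. If $\alpha<\alpha_\beta$, then $\Delta_j<0$ for $j\ge j_0$, and the same argument applies to $(R_j-\theta_-)_+$.

Finally, $\mathbb EY_0=0$ by symmetry, so $\mathrm{FD}\ge\big((\mathbb E|Y_0|^2)^{1/2}-(d\,\mathbb E\theta)^{1/2}\big)^2$. This gives the last claim. ∎

## D Proofs of Corollaries 2 and 3

**Corollary 2.** Here $n\asymp K$ and $d^{a/2}\le d^{1/8}$. The upper bounds follow from Theorem 2. Suppose a lower bound fails along a sequence of dimensions, and take $K=\max(K_\eta,\lceil d^{1/5}\rceil)$. Then $n/d^{a/2}\to\infty$ and $\sqrt d\,\varepsilon_n\to\infty$. For small $\eta$, Theorem 3 contradicts $\mathrm{FD}\le\eta d$. ∎

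**Corollary 3.** The sampler acts independently on each band, so $\mathcal E$ is a sum over bands. Multiplying band $k$ by $d_k^{q/2}$ gives the data (4) with terminal level $Ud_k^q$. With $q'=q(1-2a)$,
$$\mathcal E(\alpha)=U^{2a}\sum_kd_k^{1-q'}F_k(\alpha)^2 ,$$
where $F_k$ is the normalized error of the rescaled band. Theorem 1(i) gives $\mathcal E(\alpha_\beta)\lesssim U^{2a}N(1+d_N^{1-q'})$.

Fix $t>0$. Since $q>1/2$, Theorem 1(ii) applies to band $N$ when $N$ is large. It gives $\mathcal E(\alpha)\gtrsim U^{2a}t^2d_N^{2-a-q'}$, uniformly over $|\alpha-\alpha_\beta|\ge t$. The upper bound on $q$ is equivalent to $q'<2-a$. Hence, for large $N$, no such $\alpha$ is a minimizer. ∎
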